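# Adversarial Ramp Fitting with Anisotropic Covariance and Growing Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

The fluctuations of norm-constrained adversarial ramp classifiers are known for Gaussian data of fixed dimension with isotropic principal covariance. We remove both restrictions in the low-risk regime. For a general covariance matrix with trace $T$, the population risk has a unique minimizer and grows quadratically around it, with a dimension-free constant. Empirical minimizers admit a linear representation with Euclidean remainder of order $(T/n)^{3/4}$. In each pure-noise eigendirection, the remainder is of order $(T/n)^{1/4}$ times the standard error. Neither bound has a logarithmic factor, and both are attained. Exact excess risks, normal limits for noise coordinates and efficiency ratios follow whenever $T=o(n)$, even if features outnumber observations. Anisotropy adds a third factor to the variance cost relative to the signed mean, and it shifts the attack budget for which the limiting classifier is optimal.

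## 1 Introduction

A ramp classifier trained on many noise features spreads small weights over all of them. Wang, Wang and Chen [1, Theorem 2] describe these weights by a linear representation with remainder $o_p(n^{-1/2})$. Their theorem fixes the dimension and requires an isotropic principal block. They leave anisotropy and growing dimension open.

We treat both extensions together. The governing quantity is the total variance $T$, which can be small even when the number of features is large. There are three contributions:

1. **Anisotropic population geometry.** Below risk $1/2$, the level curves of the Gaussian ramp risk are convex. This yields uniqueness, a ridge equation for the optimum and dimension-free quadratic growth (Theorem 1).
2. **Sharp linear representation.** We give finite-sample remainder bounds, in norm and in each noise direction, with matching lower bounds. They hold simultaneously for all approximate minimizers (Theorem 2).
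3. **Efficiency for $T=o(n)$.** The variance and ramp-risk formulas of [1] extend to this whole range, under a weaker moment condition on the optimization error. We also identify the effects of anisotropy (Corollaries 1–2, Proposition 1).

**Related Work.** The model, the isotropic curvature calculation and the separation of selection from curvature come from [1]. Ho-Nguyen and Wright [2] prove uniqueness of the stationary point of a regularized ramp risk for spherically symmetric distributions. Dan et al. [3] study optimal robust classifiers for Gaussian mixtures.

The exponent $3/4$ goes back to Bahadur and Kiefer [4, 5]. Koo et al. [6] obtain a linear representation for hinge loss in fixed dimension. Growing dimension is treated by He and Shao [7] for convex M-estimators and by Wang et al. [8] for a smoothed hinge estimator. Spokoiny [9] gives expansions in terms of an effective dimension for smooth likelihoods. The nonconvex theories of Mei et al. [10] and Montanari and Saeed [11] need control of second derivatives. The ramp is neither convex nor smooth.

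Our rate argument is standard localization [12], as in [1]. Sur and Candès [13] handle null coordinates by rotational invariance within an isotropic block. Our noise directions need not lie in such a block. We combine the leave-one-predictor-out idea of El Karoui et al. [14] with the Gaussian rotation of Maurey and Pisier [15], applied to the optimal value of the remaining problem. This requires neither uniqueness nor stability of the empirical minimizer.

## 2 Model and Population Structure

In [1], a classifier of norm $B$ has loss $\min\{1,(1-(Yw^\top X-\varepsilon B)/\gamma)_+\}$. Put $S=BYX/\gamma$, divide $w$ by $B$, and rename $B\varepsilon/\gamma$ as $\varepsilon\ge0$. The problem is then to minimize over unit vectors the risks
$$R(w)=Pf(S^\top w),\qquad R_n(w)=P_nf(S^\top w),\qquad f(x)=\min\{1,(1+\varepsilon-x)_+\}.$$
Here $P_n$ averages over $n$ independent copies of $S$, and $f'=-\mathbf 1_I$ with $I=(\varepsilon,\varepsilon+1)$.

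We assume that $S\sim N(\mu,\Sigma)$ in $\mathbb R^d$ and that, for some $K\ge1$,
$$\|\Sigma\|_{\rm op}\le K^2,\qquad \mu\mu^\top\preceq K^2\Sigma,\qquad \|\mu\|\ge\varepsilon+\tfrac12+\tfrac1K. \tag{1}$$
The last inequality is the low-risk condition of [1]. The matrix $\Sigma$ may be singular.

The block model of [1] has $\Sigma=\operatorname{diag}(\Lambda,\tau^2I_k)$, with $\mu$ supported on the $r$ principal coordinates. In the low-risk regime it satisfies (1) for every positive definite $\Lambda$, and $K$ depends on $\Lambda$ only through its extreme eigenvalues. Theorem 2 of [1] takes $\Lambda=\sigma^2I_r$ with $r,k$ fixed.

Throughout, positive constants $c,C$ and the constants in $O(\cdot)$ depend only on $K$. Write
$$T=\operatorname{tr}\Sigma,\qquad \delta=\sqrt{T/n},\qquad m_w=\mu^\top w,\qquad s_w=\|\Sigma^{1/2}w\|.$$
Condition (1) gives $\varepsilon\le\|\mu\|\le K^2$, $s_w\ge|m_w|/K$ and $T\ge c$.

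Let $G$ be standard normal and $F(x,\sigma)=\mathbb Ef(x+\sigma G)$, so that $R(w)=F(m_w,s_w)$. For $U=x+\sigma G$ with density $\psi$, define
$$\begin{gathered}p=\mathbb P(U\in I),\qquad \bar u=\mathbb E[U\mid U\in I],\qquad \kappa=\psi(\varepsilon+1)-\psi(\varepsilon),\\ \beta=\psi(\varepsilon+1)(\varepsilon+1-\bar u)^2-\psi(\varepsilon)(\bar u-\varepsilon)^2.\end{gathered}\tag{2}$$
Inside Gaussian expectations, $f''$ means the point mass at $\varepsilon+1$ minus the point mass at $\varepsilon$. Mollifying $f$ justifies this use.

**Lemma 1.** *We have $F(x,\sigma)<1/2$ iff $x>\varepsilon+1/2$. In that case, for $\sigma>0$,*
$$\kappa>0,\qquad p(x-\bar u)=\sigma^2\kappa,\qquad \bar u>\varepsilon+\tfrac12,\qquad \beta\ge0.$$
*For $0<\alpha<1/2$, the solution $Q(\sigma)$ of $F(Q(\sigma),\sigma)=\alpha$ is convex, and $Q'=(Q-\bar u)/\sigma$.*

*Proof.* The first claim follows from $F(\varepsilon+1/2,\sigma)=1/2$ and $\partial_xF=-p$; for $\sigma=0$ it is immediate. The upper endpoint of $I$ is closer to $x$, so $\kappa>0$. Integrating $(x-u)\psi(u)=\sigma^2\psi'(u)$ over $I$ gives the identity.

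Given $U\in I$, the variable $J=2(U-\varepsilon)-1$ has density proportional to $\exp(bj-j^2/(8\sigma^2))$ on $[-1,1]$, where $b>0$. Hence $\mathbb EJ=\mathbb E[|J|\tanh(b|J|)]>0$. Removing the decreasing factor $\exp(-j^2/(8\sigma^2))$ from the density of $|J|$ can only raise the mean of an increasing function. Therefore
$$\mathbb EJ\le\frac{\int_0^1j\sinh(bj)\,dj}{\int_0^1\cosh(bj)\,dj}=\coth b-\frac1b\le\coth b-\frac1{\sinh b}=\tanh\frac b2 .$$
Equivalently, $1+\mathbb EJ\le \exp(b)(1-\mathbb EJ)$. Since $\psi(\varepsilon+1)/\psi(\varepsilon)=\exp(2b)$, this says that $\beta\ge0$.

Differentiating $\mathbb Ef(Q+\sigma G)=\alpha$ gives $\mathbb E[\mathbf 1_I(U)(Q'+G)]=0$. This is the formula for $Q'$, and it implies $Q'+G=(U-\bar u)/\sigma$. A second differentiation gives $pQ''=\mathbb E[f''(U)(Q'+G)^2]=\beta/\sigma^2\ge0$. ∎

**Theorem 1 (Uniform Quadratic Growth).** *Under (1), $R$ has a unique minimizer $w^\star$ on the unit sphere. Put $m=m_{w^\star}$, $s=s_{w^\star}$ and $g=\Sigma w^\star/s^2$, and evaluate (2) at $(m,s)$. Then $m>\varepsilon+1/2$, $s\ge1/(2K)$, $p\ge c$, and*
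$$\mu=\bar u\,w^\star+(m-\bar u)g. \tag{3}$$
*For some $c_0=c_0(K)>0$ and every unit vector $w$,*
$$\mathcal E(w):=R(w)-R(w^\star)\ge c_0\|w-w^\star\|^2. \tag{4}$$

*Proof.* If $R(w)<1/2$, then $m_w>1/2$, so $1/(2K)\le s_w\le K$. By compactness, $-\partial_xF\ge c$ for such standard deviations and $|x|\le3K^2$. In particular, $R(\mu/\|\mu\|)\le1/2-c$.

Let $w^\star$ be any minimizer. The bounds on $m,s,p$ follow. Put $U=S^\top w^\star$ and $A=\mathbf 1_I(U)$. The Lagrange condition is $\mathbb E[AS]=\lambda w^\star$, and multiplying by $w^\star$ gives $\lambda=p\bar u$. Substituting $\mathbb E[S\mid U]=\mu+(U-m)g$ proves (3).

If $R(w)\ge1/2$, then (4) holds because $\|w-w^\star\|\le2$. Otherwise take $Q$ at level $R(w^\star)$. Convexity, the Cauchy–Schwarz bound $s_w\ge s\,g^\top w$, and (3) give
$$Q(s_w)\ge\bar u+(m-\bar u)\frac{s_w}s\ge\bar u+(m-\bar u)g^\top w=m_w+\frac{\bar u}2\|w-w^\star\|^2 .$$
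Hence $\mathcal E(w)\ge F(m_w,s_w)-F(m_w+\bar u\|w-w^\star\|^2/2,s_w)\ge c\|w-w^\star\|^2$. Uniqueness follows. ∎

## 3 Exact Local Efficiency in Growing Dimension

Keep $U=S^\top w^\star$, $A=\mathbf 1_I(U)$ and $\lambda=p\bar u$. Let $\Pi$ be the projection onto the tangent space $(w^\star)^\perp$, and put $z=\Pi g=g-w^\star$. Gaussian regression and (3) give
$$S=Uw^\star+(U-\bar u)z+W,\qquad W\sim N(0,\Omega),\qquad \Omega=\Sigma-s^2gg^\top, \tag{5}$$
where $W$ is tangent and independent of $U$. For tangent $\theta$ with $\|\theta\|\le r_0:=1/(8K^2)$, we use the chart $w(\theta)=\sqrt{1-\|\theta\|^2}\,w^\star+\theta$.

**Lemma 2 (Anisotropic Curvature).** *The Hessian of $R(w(\theta))$ at zero is*
$$H=\lambda\Pi+\kappa\Omega+\beta zz^\top,\qquad c\Pi\preceq H\preceq C\Pi .$$
*Third directional derivatives in the chart are bounded by $C$. Moreover, $zz^\top\preceq4K^2\Omega$.*

*Proof.* The chain rule gives $H=\lambda\Pi+\mathbb E[f''(U)\Pi SS^\top\Pi]$. Insert (5) and use Lemma 1. In the chart $s_w\ge1/(4K)$, so $R$ is a smooth function of $(\mu^\top w,w^\top\Sigma w,\varepsilon)$ on a compact set determined by $K$. This bounds the derivatives.

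For $v\in\mathbb R^d$, put $y=v-(g^\top v)w^\star$. Then $v^\top\Omega v=y^\top\Sigma y\ge(\mu^\top y)^2/K^2$. By (3), $\mu^\top y=-\bar u\,z^\top v$, and $\bar u>1/2$. ∎

With $H$ inverted on the tangent space, the linear term and its scaled covariance are
$$L=\frac1n\sum_iA_iH^{-1}\Pi S_i,\qquad \mathcal V=n\operatorname{Cov}(L)=H^{-1}\big(p\Omega+\mathbb E[A(U-\bar u)^2]zz^\top\big)H^{-1}.$$
A *noise direction* is a unit vector $e$ with $e^\top\mu=0$ and $\Sigma e=\sigma_e^2e$. By (3), it is orthogonal to $w^\star$ and $g$. Thus
$$He=h_ee,\qquad h_e=\lambda+\kappa\sigma_e^2=pm+\kappa(\sigma_e^2-s^2). \tag{6}$$
In the isotropic block model, all tangent coordinates of [1], principal and tail, are noise directions, and (6) recovers their two curvatures.

Write $X=O_*(a)$ if $(\mathbb E\|X\|^q)^{1/q}\le C_qa$ for every $q\ge1$, with $C_q$ depending only on $q$ and $K$. Denote the optimization error of a unit vector by
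$$\rho(w)=R_n(w)-\min_{\|w'\|=1}R_n(w').$$

**Theorem 2 (Sharp Linear Representation).** *There is $\delta_0=\delta_0(K)>0$ such that the following hold under (1) whenever $\delta\le\delta_0$.*

*(a) For some $M=O_*(1)$ and all unit vectors $w$,*
$$\|w-w^\star-L\|\le M\Big(\frac Tn\Big)^{3/4}+C\sqrt{\rho(w)}. \tag{7}$$

*(b) For each noise direction $e$ there is $M_e=O_*(1)$ such that, for all unit vectors $w$,*
$$\Big|e^\top w-\frac1{nh_e}\sum_iA_ie^\top S_i\Big|\le M_e\,\frac{\sigma_e+\exp(-n^{1/3})}{\sqrt n}\Big(\frac Tn\Big)^{1/4}+C\sqrt{\rho(w)}. \tag{8}$$

*(c) Suppose that $d\ge2$, $\Sigma\succeq K^{-2}I_d$, and $\mu$ is an eigenvector of $\Sigma$. Let $\widehat w$ be a measurable exact minimizer. Then, for some noise direction $e$, each of the events*
$$\|\Pi\widehat w-L\|\ge c\,(T/n)^{3/4},\qquad |e^\top(\widehat w-L)|\ge c\,n^{-1/2}(T/n)^{1/4}$$
*has probability at least $c$.*

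For a fixed model and $n\rho(\widehat w)=o_p(1)$, part (a) gives $\sqrt n(\widehat w-w^\star)\Rightarrow N(0,\mathcal V)$. This is the anisotropic form of [1, Theorem 2].

The theorem also determines how fast the dimension may grow. Consider exact minimizers in the isotropic block model, with fixed $\sigma,\tau>0$ and $d=r+k\le cn$.

| Requirement on $\Pi\widehat w-L$ | Necessary and sufficient condition |
|---|---|
| $o_p(n^{-1/2})$ in norm | $d=o(n^{1/3})$ |
| $o_p(\sqrt{d/n})$ in norm, the scale of $L$ | $d=o(n)$ |
| $o_p(n^{-1/2})$ along every sequence of noise directions | $d=o(n)$ |

If $\tau$ varies with $n$, the condition $T=o(n)$ reads $r+\tau^2k=o(n)$ and permits $k\gg n$.

## 4 Proof of Theorem 2

We first localize the minimizers and control the observations near the kinks. We then decouple the linear term from the sample and expand around it. The noise directions and the lower bounds come last.

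Below, $M$ denotes an $O_*(1)$ variable that may change between lines and never depends on $w$. By Hölder's inequality, $O_*$ bounds can be added and multiplied. If $X_j=O_*(a_j)$ uniformly in $j$ and positive weights $b_j$ have sum at most $C$, then $\sup_jb_j|X_j|/a_j=O_*(1)$. We call this *summing over scales*.

Besides Gaussian concentration and the inequalities of Hoeffding and Bernstein, we use three standard results.

* **Symmetrization and contraction** [16, Theorem 4.12]. Let $u\mapsto\phi(S,u)$ be 1-Lipschitz and zero at zero, let $J=J(S)\in\{0,1\}$, and let $\xi_i$ be independent random signs. For $q\ge1$,
$$\Big\|\sup_{\|v\|\le\eta}|(P_n-P)J\phi(S,S^\top v)|\Big\|_{L^q}\le4\eta\Big\|\frac1n\sum_i\xi_iJ_iS_i\Big\|_{L^q}. \tag{9}$$
* **Rosenthal's inequality in Hilbert space** [17]. For centered iid vectors and $q\ge2$, $\|\sum_iX_i\|_{L^q}\le C_q\{(n\mathbb E\|X\|^2)^{1/2}+(n\mathbb E\|X\|^q)^{1/q}\}$. Consequently, when $n\eta\ge c$,
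$$\mathbb E\|X\|^q\le C_qa^q\eta\ \text{ for all }q\ge2\quad\Longrightarrow\quad(P_n-P)X=O_*(a\sqrt{\eta/n}). \tag{10}$$
* **The Chevet–Gordon bound** [16, Chapter 3], with Gaussian concentration. For a standard Gaussian matrix $\mathbf G$, a fixed matrix $D$ with $\|D\|_{\rm op}\le1$, and $0\preceq\Sigma'\preceq\Sigma$, with probability at least $1-\exp(-t)$,
$$\|D\mathbf G\Sigma'^{1/2}\|_{\rm op}\le C(\|D\|_{\rm F}+\sqrt T+\sqrt t). \tag{11}$$

**Rate.** Let $\mathcal D(\eta)=\sup_{\|v\|\le\eta}|(P_n-P)(f(U+S^\top v)-f(U))|$. By (9), $\|\mathcal D(\eta)\|_{L^q}\le C\eta(\delta+\sqrt{q/n})$, with $C$ independent of $q$. For $\eta\ge C\delta$, Markov's inequality with $q=cn\eta^2$ gives
$$\mathbb P(\mathcal D(2\eta)\ge c_0\eta^2/2)\le\exp(-cn\eta^2).$$
Let $\mathcal R$ be the largest $\|w-w^\star\|$ among unit vectors satisfying $R_n(w)-R_n(w^\star)\le c_0\|w-w^\star\|^2/2$. By (4) and a union bound over dyadic shells, $\mathbb P(\mathcal R>\eta)\le C\exp(-cn\eta^2)$ for $\eta\ge C\delta$. Therefore
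$$\mathcal R=O_*(\delta),\qquad \|w-w^\star\|\le\max\{\mathcal R,\,C\sqrt{\rho(w)}\}\quad\text{for all unit }w. \tag{12}$$

**Kink Remainder.** Let $\mathsf d(x)$ be the distance from $x$ to $\{\varepsilon,\varepsilon+1\}$, and set
$$\mathsf r(x,u)=f(x+u)-f(x)+\mathbf 1_I(x)u.$$
This function is 1-Lipschitz in $u$, and $|\mathsf r(x,u)|\le(|u|-\mathsf d(x))_+$. Put $\ell=1+\log(n/T)$.

**Lemma 3.** *Fix a unit vector $w_0$ with $\|w_0-w^\star\|\le2r_0$, and write $U^0=S^\top w_0$. For $\eta\ge\delta^2$, define*
$$\mathcal N(\eta)=\sup_{\|v\|\le\eta}\#\{i:\mathsf d(U_i^0)\le|S_i^\top v|+\eta\}.$$

*(i) We have $\sup_{\eta\ge\delta^2}\mathcal N(\eta)/(n\eta)=O_*(1)$. Outside an event of probability $C\exp(-c\sqrt n)$, $\mathcal N(\eta)\le Cn\eta$ for all $\eta\ge\delta$.*

*(ii) Suppose that $\mathbb E[\|X\|^q\mid U^0]\le C_qa^q(1+|U^0|)^q$ for all $q$. This holds for $X=S$ with $a=\sqrt T$. Then, for $\|v\|\le\eta$,*
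$$\mathbb E\big[\|X\|^q\,\mathbf 1\{\mathsf d(U^0)\le|S^\top v|+\eta\}\big]\le C_qa^q\eta .$$

*(iii) We have $\sup_{\|v\|\le\eta}|(P_n-P)\mathsf r(U^0,S^\top v)|=O_*(\eta^{3/2}\delta\sqrt\ell)$.*

*Proof.* Write $S=\mathbb E[S\mid U^0]+W^0$. Since $s_{w_0}\ge c$, the first term has norm at most $C(1+|U^0|)$. The second is independent of $U^0$ and has covariance at most $\Sigma$. The weight $\omega=\min\{1,\eta^2/\mathsf d(U^0)^2\}$ satisfies
$$\mathbf 1\{\mathsf d(U^0)\le|u|+\eta\}\le2\omega(1+u^2/\eta^2),\qquad \mathbb E[\omega(1+|U^0|)^q]\le C_q\eta . \tag{13}$$
The second bound holds because $\omega$, as a function of $U^0$, has Lebesgue integral at most $8\eta$. Part (ii) follows from (13) and the Cauchy–Schwarz inequality conditional on $U^0$.

For (i) we may assume $\eta\le1$. By (13),
$$\mathcal N(\eta)\le C\sum_i\omega_i(1+|U_i^0|)^2+C\Big\|\sum_i\omega_iW_i^0W_i^{0\top}\Big\|_{\rm op}.$$
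The first sum has bounded terms of mean $O(\eta)$, so Bernstein's inequality applies. For the second term, apply (11) conditionally on the $U_i^0$, with $D=\operatorname{diag}(\sqrt{\omega_i})$. Since $T\le n\eta$, we obtain $\mathcal N(\eta)\le C(n\eta+t)$ with probability at least $1-2\exp(-t)$. A union bound over dyadic $\eta$ proves (i), using $n\delta^2\ge c$ and $n\delta\ge c\sqrt n$.

For (iii), split the observations according to whether $\mathsf d(U^0)\le x:=C_1\eta\sqrt\ell$, with $C_1\ge1$ chosen below. By (9), (10) and (ii), those near the kinks contribute $O_*(\eta\delta\sqrt x)$. The empirical contribution of the others is at most
$$\frac1n\sup_{\|v\|\le\eta}\sum_i(|S_i^\top v|-x)_+=\frac1n\max_{\alpha\in\{-1,0,1\}^n}\Big(\eta\Big\|\sum_i\alpha_iS_i\Big\|-x\|\alpha\|_1\Big). \tag{14}$$
If $\|\alpha\|_1=j\ge1$, the norm exceeds $j\|\mu\|+\sqrt{jT}+K\sqrt{2ju}$ with probability at most $\exp(-u)$. There are at most $(6n/j)^j$ such vectors. Take $u=t+j+j\log(6n/j)$. With probability at least $1-\exp(-t)$, all these norms are at most
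$$C_1\big(T+t+j\sqrt{1+\log(n/j)}\big)\le C_1\big(T+t+(j+T)\sqrt\ell\big).$$
For $j\le T$, the last step uses that $j\sqrt{1+\log(n/j)}$ is increasing. Thus (14) is $O_*(\eta\delta^2\sqrt\ell)$. Its expectation also bounds the population contribution. Since $\delta\le\sqrt\eta$, part (iii) follows. ∎

**Decoupling.** We wish to use Lemma 3 at the random center $w(L)$. To do so, take an iid sample $(S_i')$, with components $U_i,W_i'$ as in (5), and an independent $Z\sim N(0,\Omega)$. Put $N=\sum_iA_i$ and
$$\zeta=\frac Z{\sqrt N}-\frac1N\sum_iA_iW_i',\qquad S_i=S_i'+A_i\zeta, \tag{15}$$
with $\zeta=0$ if $N=0$. A Gaussian sample mean is independent of the centered observations. Hence $(S_i)$ is again iid $N(\mu,\Sigma)$, and we use it as the training sample. It has the same $U_i$, and $\sum_iA_iW_i=\sqrt NZ$.

Given $N\ge1$, we have $\zeta\sim N(0,2\Omega/N)$. Also $\mathbb P(N<np/2)\le\exp(-cn)$, so $\zeta=O_*(\delta)$. Define
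$$\chi=\sum_iA_i(U_i-\bar u),\qquad \widetilde Z=Z+\frac{\chi z}{\sqrt{np}},\qquad L_1=\sqrt{p/n}\,H^{-1}\widetilde Z .$$
Then $L_1=O_*(\delta)$ and $H(L-L_1)=(\sqrt N-\sqrt{np})Z/n=O_*(\delta^2)$.

Given $(S_i')$, the vector $\widetilde Z$ is a translate of $Z$. By Lemma 2, the shift lies in the range of $\Omega$ and has squared Mahalanobis norm at most $C\chi^2/n$. The likelihood ratio $\mathcal L$ of $((S_i'),\widetilde Z)$ relative to $((S_i'),Z)$ therefore satisfies
$$\mathbb E\mathcal L^{1+c}\le\mathbb E\exp(Cc\chi^2/n)\le2$$
for small $c$, by Hoeffding's inequality. By Hölder's inequality, *every $O_*$ bound proved with $Z$ in place of $\widetilde Z$ remains true for $\widetilde Z$*. For such bounds we may thus treat $L_1$ as independent of $(S_i')$.

**Euclidean Remainder.** Let $P_n'$ and $R_n'$ refer to $(S_i')$. Put $w_0=w(L_1)$ if $\|L_1\|\le r_0$, and $w_0=w^\star$ otherwise. Define
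$$A^0=\mathbf 1_I(S^\top w_0),\qquad \Xi=(P_n'-P)[(A^0-A)S],\qquad L_2=H^{-1}\Pi\Xi .$$
The event $A^0\ne A$ forces $\mathsf d(U)\le|S^\top(w_0-w^\star)|$. Lemma 3(ii) at $w^\star$ and (10), with $\eta=\delta+\|w_0-w^\star\|$, give $\Xi=O_*(\delta^{3/2})$. Part (a) will therefore follow from the finer expansion
$$\|w-w^\star-L-L_2\|\le M\delta^{8/5}+C\sqrt{\rho(w)}. \tag{16}$$

Set $\varrho=\delta+\mathcal R+\|L\|+\|L_1\|+\|L_2\|+\|\zeta\|=O_*(\delta)$. If $\|w-w^\star\|>\varrho$, then (12) gives (16). If $\|w-w^\star\|\le\varrho$ and $\varrho>r_0$, the left side of (16) is at most $2\varrho^2/r_0=O_*(\delta^2)$. It remains to consider $w=w(\theta)$ with $\|\theta\|\le\varrho\le r_0$.

Write $\Delta=\theta-L_1$ and $v=w-w_0$, so that $\|v-\Delta\|\le C\varrho\|\Delta\|$. By (15), the training margins are $S_i'^\top w+A_i\zeta^\top\theta$, and $|\zeta^\top\theta|\le\varrho^2$. By Lemma 3(i) at $w_0$, for all but $Mn(\|\Delta\|+\delta^2)$ indices both $S_i'^\top w$ and $S_i^\top w$ lie in the same linear piece of $f$ as $S_i'^\top w_0$. By Lemma 3(i) at $w^\star$, at most $Mn\delta$ indices have $\mathbf 1_I(S_i'^\top w_0)\ne A_i$. Hence
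$$R_n(w)=\text{const}+R_n'(w)-\frac Nn\zeta^\top\Delta+O\big(M\delta^2(\|\Delta\|+\delta^2)\big), \tag{17}$$
where "const" does not depend on $\theta$. The definition of $\mathsf r$ gives exactly
$$R_n'(w)-R_n'(w_0)=R(w)-R(w_0)-v^\top\{(P_n'-P)[AS]+\Xi\}+(P_n'-P)\mathsf r(S^\top w_0,S^\top v).$$
We estimate the three parts of the right side.

* Lemma 2 gives $R(w)-R(w_0)=\Delta^\top HL_1+\frac12\Delta^\top H\Delta+O(\varrho^2\|\Delta\|)$.
* The vector in braces is $O_*(\delta)$, so replacing $v$ by $\Delta$ costs at most $M\delta^2\|\Delta\|$. Moreover, $\Pi(P_n'-P)[AS]+(N/n)\zeta=HL$.
* Apply Lemma 3(iii) with $\eta=2^j\delta^{3/2}$ and sum over scales with weights $2^{-j/4}$. The last part is then at most $M\delta^{13/4}\sqrt\ell\,(1+\|\Delta\|/\delta^{3/2})^{7/4}$.

Insert these estimates in (17). Since $L-L_1=O_*(\delta^2)$ and $\delta^{13/4}\sqrt\ell\le C\delta^{16/5}$, we get
$$R_n(w)=\text{const}+\tfrac12(\Delta-L_2)^\top H(\Delta-L_2)+O\big(M\delta^{16/5}(1+\|\Delta\|/\delta^{3/2})^{7/4}\big).$$
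Compare $w$ with $w(L_1+L_2)$, and put $u=\|\Delta-L_2\|/\delta^{8/5}$. Then
$$cu^2\le\rho(w)\delta^{-16/5}+M(1+u)^{7/4}.$$
Young's inequality gives $u\le M+C\sqrt{\rho(w)}\,\delta^{-8/5}$. The radial part of $w-w^\star$ is at most $\varrho^2$. This proves (16) and part (a).

**Noise Directions.** Fix $e$, and write $\sigma=\sigma_e$ and $V_i=e^\top S_i$. This coordinate is independent of $S_i-V_ie$, so construction (15) can be applied to it alone. We now have $S_i=S_i'+A_i\zeta e$ with scalar $\zeta$, and $\sum_iA_iV_i=\sqrt NZ$ with $Z\sim N(0,\sigma^2)$ independent of $(S_i')$. Put
$$t_0=e^\top L=\frac{\sqrt NZ}{nh_e},\qquad t_1=\frac{\sqrt{np}\,Z}{nh_e},\qquad \varsigma=\big(\sigma+\exp(-n^{1/3})\big)\sqrt{\delta/n}.$$
Then $t_0,t_1,\zeta=O_*(\sigma/\sqrt n)$ and $t_0-t_1=O_*(\sigma/n)=O_*(\varsigma)$. The variable $t_1$ is independent of $(S_i')$.

Let $\mathcal G$ be the event that the following hold for the primed sample:

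* its data matrix has operator norm at most $C\sqrt n$;
* $|n^{-1}\sum_iA_iU_i-\lambda|\le\sqrt\delta$;
* $\mathcal N(\eta)\le Cn\eta$ at $w^\star$ for all $\eta\ge\delta$.

By (11), Hoeffding's inequality and Lemma 3(i), $\mathbb P(\mathcal G^c)\le C\exp(-c\sqrt n)$.

*Step 1: minimize over the other coordinates.* Set $w_t=w^\star\cos t+e\sin t$ and $\mathcal Y=\{y:e^\top y=g^\top y=0\}$. For a unit vector $w$ near $w^\star$, define $(a,t)$ by $(a\cos t,a\sin t)=(g^\top w,e^\top w)$. Then $w=aw_t+y$ with $y\in\mathcal Y$ and $|t|+\|y\|\le C\|w-w^\star\|$. With $\nu=y^\top w^\star$, the norm constraint gives
$$a=a(t,y)=-\nu\cos t+\sqrt{1-\|y\|^2+\nu^2\cos^2t}.$$
In particular, $|a-1|\le C\|y\|$ and $|a(t,y)-a(0,y)|\le Ct^2\|y\|$.

Fix $\eta\in[\delta,r_1]$, where $r_1$ is a small constant. With minima taken over $y\in\mathcal Y$, $\|y\|\le\eta$, define
$$\mathcal P_\eta(t)=\min_yR_n(a(t,y)w_t+y),\qquad \Phi_\eta(x)=\min_y\frac1n\sum_if\big(a(0,y)x_i+S_i'^\top y\big)\quad(x\in\mathbb R^n).$$
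Let $x_i(t)=S_i'^\top w_t=U_i\cos t+V_i'\sin t$. On $\mathcal G$, for $|t|,|\zeta|\le\eta$,
$$\mathcal P_\eta(t)=\Phi_\eta(x(t))-\frac Nn\zeta t+O\big(\eta(t^2+\zeta^2)\big). \tag{18}$$
Indeed, the training margins are $S_i'^\top w+A_i\zeta a\sin t$. For all but $Cn\eta$ indices, the margins with and without this shift lie in the same linear piece as $U_i$. Also $a\sin t=t(1+O(\eta))$. Finally, replacing $a(t,y)$ by $a(0,y)$ costs at most $C\eta t^2n^{-1}\sum_i|x_i(t)|\le C\eta t^2$. These estimates are uniform in $y$.

*Step 2: differentiate the optimal value.* The function $\Phi_\eta$ is Lipschitz. It is determined by $\mathcal F=\sigma(S_i'^\top y:y\in\mathcal Y,\ i\le n)$, which is independent of $(U_i,V_i')_i$. Given $\mathcal F$, the vector $x(t)$ has a density. By the theorems of Rademacher and Fubini, almost surely $\Phi_\eta$ is differentiable at $x(t)$ for almost every $t$. At such points put $\Gamma_i=n\,\partial_i\Phi_\eta(x(t))+\mathbf 1_I(x_i(t))$, so that
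$$\frac d{dt}\Phi_\eta(x(t))=\frac1n\Gamma^\top\dot x(t)-\frac1n\sum_i\mathbf 1_I(x_i(t))\,\dot x_i(t). \tag{19}$$

Always $|\Gamma_i|\le C$. Let $y$ be any minimizer at $x(t)$. The average defining $\Phi_\eta$, with this $y$ held fixed, touches $\Phi_\eta$ from above at $x(t)$. Their $i$th partial derivatives therefore agree whenever both exist. In particular, $\Gamma_i=(1-a(0,y))A_i$ whenever $x_i(t)$ and $a(0,y)x_i(t)+S_i'^\top y$ lie in the same open linear piece as $U_i$. On $\mathcal G$ there are at most $Cn\eta$ exceptions, so $\|\Gamma\|^2\le Cn\eta$.

Next, $\dot x_i=V_i'/\cos t-x_i\tan t$. Gaussian regression writes $\dot x_i$ as a conditional mean of size at most $C|t|(1+|x_i|)$ plus a residual. The residuals are iid centered Gaussians with variance at most $C\sigma^2$. They are independent of $(\mathcal F,x(t))$, and hence of $\Gamma$.

On $\mathcal G$, the conditional means contribute $O(|t|\sqrt\eta)$ to $n^{-1}\Gamma^\top\dot x$, by Cauchy–Schwarz. The contribution of the residuals, multiplied by $\mathbf 1\{\|\Gamma\|^2\le Cn\eta\}$, is conditionally Gaussian and is $O_*(\sigma\sqrt{\eta/n})$.

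The remaining term of (19), including its sign, equals
$$\frac{\sin t}n\sum_i\mathbf 1_I(x_i)U_i-\frac1n\sum_iA_iV_i'-\frac1n\sum_i\big(\mathbf 1_I(x_i)\cos t-A_i\big)V_i' .$$
On $\mathcal G$, the first part is $\lambda t+O(|t|\sqrt\eta)$, by the crossing count and Cauchy–Schwarz. The last average has mean $-\kappa\sigma^2t+O(t^2)$, by Gaussian integration by parts. Its centered part is $O_*(\sigma\sqrt{\eta/n})$, by Lemma 3(ii) and (10). Thus, on $\mathcal G$ and for almost every $|t|\le\eta$,
$$\frac d{dt}\Phi_\eta(x(t))=h_et-\frac1n\sum_iA_iV_i'+O(|t|\sqrt\eta)+D_\eta(t). \tag{20}$$
Here $D_\eta$ depends only on $(S_i')$, and $D_\eta(t)=O_*(\sigma\sqrt{\eta/n})$ for each $t$. Set $D_\eta(t)=0$ for $|t|>\eta$.

*Step 3: integrate from $t_1$.* Since $t_1$ is independent of $D_\eta$, Minkowski's inequality gives, for $\eta=2^j\delta\le r_1$ and $l\ge0$,
$$\int_{|t-t_1|\le2^l\varsigma}|D_\eta(t)|\,dt=O_*(2^{l+j/2}\varsigma^2).$$
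Sum over scales with weights $2^{-(j+l)/2}$, and write $u=|t-t_1|$. For all $t$ and all these $\eta$ at once,
$$\Big|\int_{t_1}^tD_\eta\Big|\le M\frac\eta\delta\,\varsigma^2(1+u/\varsigma)^{3/2}.$$

Now integrate (20) and use (18), noting that $\sum_iA_iV_i'+N\zeta=nh_et_0$. The main terms sum to $\frac12h_e\{(t-t_0)^2-(t_1-t_0)^2\}$. Apart from the integral of $D_\eta$, the errors are at most
$$C\sqrt\eta\,u(u+|t_1|)+C\eta(u^2+t_1^2+\zeta^2).$$
If $r_1$ is small, the quadratic absorbs the terms involving $u$, at a further cost of $C\eta t_1^2$. Hence, on $\mathcal G$ and for $|t|,|t_1|,|\zeta|\le\eta$,
$$\mathcal P_\eta(t)-\mathcal P_\eta(t_1)\ge cu^2-M\frac\eta\delta\,\varsigma^2(1+u/\varsigma)^{3/2}. \tag{21}$$

Put $\varrho=\delta+\mathcal R+|t_0|+|t_1|+|\zeta|$, and let $\eta$ be the smallest number $2^j\delta$ exceeding $C\varrho$. Then $\eta=O_*(\delta)$. If $\delta_0$ is small, $\mathbb P(\eta>r_1)\le C\exp(-cn)$. Bound the left side of (8) by $1+|t_0|$ on $\mathcal G^c\cup\{\eta>r_1\}$. This event has probability at most $C\exp(-c\sqrt n)$, so it contributes $O_*(\varsigma)$. If $\|w-w^\star\|>\varrho$, then (12) gives (8).

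In the remaining case, the coordinates of $w$ satisfy $|t|,\|y\|\le\eta$, and
$$\mathcal P_\eta(t)\le R_n(w)\le\mathcal P_\eta(t_1)+\rho(w).$$
By (21) and Young's inequality, $u\le M\varsigma+C\sqrt{\rho(w)}$. Since $e^\top w=t(1+O(\eta))$,
$$|e^\top w-t_0|\le Cu+C\eta|t_1|+|t_1-t_0|\le M\varsigma+C\sqrt{\rho(w)}.$$
This proves (b).

**Lower Bounds.** Return to the notation of (16). Under the assumptions of (c), equation (3) gives $w^\star=\mu/\|\mu\|$ and $z=0$. Hence $L_1$ is independent of $(S_i')$, $\Pi S=W$, and $\operatorname{tr}\Omega\asymp T\asymp d$. By the Paley–Zygmund and Markov inequalities, $c\delta\le\|L_1\|\le C\delta$ with probability at least $c$. Condition on such a value of $L_1$, and put $\sigma_1=\|\Omega^{1/2}L_1\|\asymp\delta$.

We have $S^\top w_0=\sqrt{1-\|L_1\|^2}\,U+W^\top L_1$. For small $\delta_0$, the event
$$\{\varepsilon+1-\sigma_1/2<U<\varepsilon+1,\quad W^\top L_1\ge\sigma_1\}$$
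therefore forces $A=1$ and $A^0=0$. Its probability is at least $c\delta$. Regressing $W$ on $W^\top L_1$ shows that the conditional mean of $\|W\|^2$ on this event is at least $\operatorname{tr}\Omega$. Lemma 3(ii), applied to one-dimensional projections of $W$, gives $\|P[(A^0-A)W]\|\le C\delta$. Thus
$$n\,\mathbb E[\|\Pi\Xi\|^2\mid L_1]\ge c\delta T-C\delta^2\ge c\delta T .$$

It follows that $\mathbb E\|L_2\|^2\ge c\delta^3$. Since $8/5>3/2$, expansion (16) gives $\mathbb E\|\Pi\widehat w-L\|^2\ge c\delta^3$ for small $\delta_0$. The tangent space has an orthonormal basis of noise directions, so one of them satisfies $\mathbb E(e^\top(\widehat w-L))^2\ge c\delta/n$. Parts (a) and (b) give matching upper bounds on the fourth moments. The Paley–Zygmund inequality now proves (c). ∎

## 5 Efficiency and Classification

Consider a sequence of models satisfying (1) with a common $K$ and with $T=o(n)$. Let $\widehat w$ be a measurable unit vector with $\rho(\widehat w)\le\rho_n$. The symbol $\sim$ means that the ratio tends to one. Noise directions in this section are assumed to have $\sigma_e\ge\exp(-n^{1/3})$.

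**Corollary 1 (Exact Limits).**

*(i) If $\liminf\operatorname{tr}\Omega>0$ and $\mathbb E\rho_n=o(T/n)$, then*
$$n\,\mathbb E\|\widehat w-w^\star\|^2\sim\operatorname{tr}\mathcal V,\qquad n\,\mathbb E\,\mathcal E(\widehat w)\sim\tfrac12\operatorname{tr}(H\mathcal V).$$

*(ii) For a fixed number of orthonormal noise directions, each with $n\rho_n=o_p(\sigma_e^2)$, the variables $\sqrt{n/p}\,h_e\,e^\top\widehat w/\sigma_e$ converge jointly to independent standard normals.*

*(iii) If $n\mathbb E\rho_n=o(\sigma_e^2)$, then $n\,\mathbb E(e^\top\widehat w)^2\sim p\sigma_e^2/h_e^2$, uniformly over noise directions with that variance.*

*Proof.* Since $\operatorname{tr}\Omega\ge T-K^2$, both traces in (i) are of order $T$. By (7), $\mathbb E\|\widehat w-w^\star-L\|^2=o(\delta^2)$, which gives the first limit. By Lemma 2,
$$\mathcal E(w)=\tfrac12(w-w^\star)^\top H(w-w^\star)+O(\|w-w^\star\|^3)$$
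on the whole sphere. By (12), the cubic term has expectation $O(\delta^3+\mathbb E\rho_n)$. This gives the second limit.

Given $(U_i)$, the coordinates $e^\top L$ are independent centered normals with variances $N\sigma_e^2/(nh_e)^2$. Also $\mathbb EN=np$ and $N/(np)\to1$ in probability. Parts (ii) and (iii) now follow from (8). ∎

Summing (iii) over a block extends each expected squared norm in [1, Theorem 2] to growing $r$ and $k$. This includes a principal block of fixed size beside a much larger tail. The condition $\mathbb E(n\rho_n)^{1+\alpha}\to0$, imposed there for some $\alpha>0$, is replaced by a first-moment condition. For the total risk, the permitted tolerance also grows by the factor $T$.

Let $\widehat w_{\rm mean}=\bar S/\|\bar S\|$ be the normalized signed mean, where $\bar S=n^{-1}\sum_iS_i$.

**Corollary 2 (Three-Factor Inflation).** *If $n\mathbb E\rho_n=o(\sigma_e^2)$, then*
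$$\frac{\mathbb E(e^\top\widehat w)^2}{\mathbb E(e^\top\widehat w_{\rm mean})^2}\sim\frac1p\cdot\Big(\frac{pm}{h_e}\Big)^2\cdot\frac{\|\mu\|^2}{m^2}.$$
*The right side is at least $1/p$ when $\sigma_e\le s$.*

*Proof.* Outside an event of probability $\exp(-cn)$, we have $\|\bar S-\mu\|\le\|\mu\|/2$, and there $\|\bar S\|^{-2}=\|\mu\|^{-2}+O_*(\delta)$. Since $e^\top\bar S\sim N(0,\sigma_e^2/n)$, the denominator is asymptotic to $\sigma_e^2/(n\|\mu\|^2)$. Apply Corollary 1(iii). The inequality follows from (6) and $m\le\|\mu\|$. ∎

The first two factors are the selection and curvature costs of [1]. The third is the inverse squared cosine of the angle between $\mu$ and $w^\star$.

Anisotropy also changes the classification target. Let $\operatorname{Err}_a(w)=\mathbb P(S^\top w\le a)$ be the robust error of a unit vector at attack budget $a$.

**Proposition 1 (Effective Attack Budget).** *The ramp optimum $w^\star$ minimizes $\operatorname{Err}_{\bar u}$ on the sphere, where $\varepsilon+1/2<\bar u<\varepsilon+1$. It minimizes $\operatorname{Err}_\varepsilon$ if and only if $\mu$ is an eigenvector of $\Sigma$.*

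*Proof.* If $s_w=0$, the error is one. Otherwise it is a decreasing function of $(m_w-a)/s_w$. By (3), $m_w\le\bar u+(m-\bar u)s_w/s$, with equality at $w^\star$. This proves the first claim.

Equation (3) also shows that $\mu$ is an eigenvector exactly when $z=0$. In that case (3) holds with $\varepsilon$ in place of $\bar u$, and the same argument applies. If $z\ne0$, the tangent gradient of $(m_w-\varepsilon)/s_w$ at $w^\star$ is $(\varepsilon-\bar u)z/s\ne0$. ∎

## 6 Discussion

In the low-risk Gaussian model, total variance controls the accuracy of the linear description of ramp fitting. The relative remainder $(T/n)^{1/4}$ comes from observations that cross a kink. This agrees with the diagnostics reported in [1], where quadrupling $n$ reduced the relative tail residual by a factor of $1.44$; the rate predicts $4^{1/4}\approx1.41$.

The coordinatewise result for $T=o(n)$ concerns noise directions. For an arbitrary unit contrast $v$, Lemma 3(ii) and (10) give $v^\top L_2=O_*(\sqrt{\delta/n})$. Expansion (16) then yields an $o_p(n^{-1/2})$ remainder for exact minimizers when $T=o(n^{3/8})$, and we do not claim that this exponent is sharp. We have not treated the wide-window regime, contaminated training, or the computation of a global minimizer.
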